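# Local maximum points of semistrictly quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bagdasar and Popovici proved that a local maximum point of a quasiconvex and semistrictly quasiconvex function is a global minimum point, provided that it lies in the intrinsic core of the domain. We determine what happens at such points when quasiconvexity is dropped and nothing is assumed in its place. The function then coincides locally with a translated valuation, i.e., a function whose nonempty upper level sets are affine, and this valuation minorizes it globally. In finite dimension we describe exactly which sets of such points, and which values on them, can occur. In particular, all of them outside one proper affine subset are global minimum points. We also obtain a counterpart at quasi-relative interior points, for functions that are upper semicontinuous and semistrictly quasiconvex on an open convex set containing the feasible set. Two characterizations of topological linear spaces and an extension to manifolds with an affine connection are derived.

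**Keywords** Local maximum point · Semistrictly quasiconvex function · Intrinsic core · Quasi-relative interior · Valuation · Totally geodesic submanifold

## 1 Introduction

Semistrict quasiconvexity is enough to make every local minimum point a global one. It does not imply quasiconvexity, as shown by the function on $\mathbb{R}$ that equals $1$ at the origin and $0$ elsewhere. Karamardian [7] proved that the implication holds under lower semicontinuity, and Thompson and Parke [8] studied the exceptions to it.

The known results on local maximum points exclude these exceptions. Zălinescu [9, Proposition 2.5.8] treated convex functions, and Cambini and Martein [6, Exercise 2.22] treated lower semicontinuous semistrictly quasiconvex functions in finite dimension. Bagdasar and Popovici [1, Theorem 3.1] showed, in any real topological linear space, that a local maximum point of an explicitly quasiconvex function is a global minimum point if it lies in the intrinsic core of the domain. They later carried this property over to componentwise explicitly quasiconvex vector functions [2] and included it in a general local-global principle for vector optimization [3].

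We stay with real-valued functions and remove the quasiconvexity assumption from [1, Theorem 3.1]. The function mentioned above shows that the conclusion must then be modified, and we find its exact form. For a semistrictly quasiconvex function $f$, every local maximum point $x^0$ in the intrinsic core is a global minimum point of $f-\nu(\cdot-x^0)$, where $\nu$ is a valuation that represents $f$ near $x^0$. Every valuation can occur. Quasiconvexity forces $\nu$ to be constant, and this gives back the theorem of [1]. Valuations also appear, under the name of flag maps, in the work of Bogomolov and Tschinkel [4] on function fields, where flags of subspaces are likewise recovered from the behaviour of a function on lines. Their results are not used here.

Section 2 fixes the terminology and collects four elementary facts. Section 3 contains the representation by valuations (Theorem 3.1), the complete description of the local maximum points of the intrinsic core in finite dimension (Theorem 3.2), and a result for upper semicontinuous functions in which the intrinsic core is replaced by the larger quasi-relative interior (Theorem 3.3). In Section 4 we characterize two classes of spaces and extend the representation to manifolds.

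## 2 Preliminaries

Unless stated otherwise, $D$ is a nonempty convex subset of a real topological linear space $X$, and $L=\operatorname{span}(D-D)$. We write $]x,y[\,=\{(1-t)x+ty\mid 0<t<1\}$. The empty set is regarded as affine. The *intrinsic core* of $D$ and its *quasi-relative interior* (Borwein and Lewis [5]) are

$$\operatorname{icr}D=\{x\in D\mid \forall\,u\in L,\ \exists\,\delta>0 \text{ s.t. } x+[0,\delta]\cdot u\subseteq D\};$$
$$\operatorname{qri}D=\{x\in D\mid \operatorname{cl}(\mathbb{R}_+\cdot(D-x)) \text{ is a linear subspace}\}.$$

We always have $\operatorname{icr}D\subseteq\operatorname{qri}D$. In $\mathbb{R}^n$ both sets equal the relative interior. For the positive cone of $\ell^2$ the first is empty and the second is not.

A function $f:D\to\mathbb{R}$ is called:

– *quasiconvex*, if $f(z)\le\max\{f(x),f(y)\}$ for all $x,y\in D$ and $z\in\,]x,y[$;

– *semistrictly quasiconvex*, if $f(z)<f(x)$ whenever $x,y\in D$, $f(y)<f(x)$ and $z\in\,]x,y[$;

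– *explicitly quasiconvex*, if it has both properties.

Level sets are abbreviated as $\{f<\lambda\}$, $\{f\ge\lambda\}$, and so on.

**Lemma 2.1** *Let $f:D\to\mathbb{R}$ be semistrictly quasiconvex. The following assertions hold:*

1° *If $x,y\in D$, $z\in\,]x,y[$ and $f(x)\le f(z)$, then $f(x)\le f(y)$.*

2° *For $x,y\in D$, at most one point $z\in\,]x,y[$ satisfies $f(z)>\max\{f(x),f(y)\}$. Consequently, the sets $\{f<\lambda\}$ and $\{f\le\lambda\}$ have convex closures.*

3° *Let $x\in D$, $u\in X$ and $T=\{t\neq0\mid x+tu\in D,\ f(x+tu)\le f(x)\}$. If $T$ contains numbers of both signs, then $t\mapsto f(x+tu)$ is constant on $T$.*

4° *Let $y,y^1,\dots,y^d\in D$, $d\ge 1$, satisfy $f(y)<f(y^d)\le\dots\le f(y^1)$. If $z$ is a convex combination of these points with positive coefficients, then $f(z)<f(y^1)$.*

*Proof* Assertion 1° is the contrapositive of the definition.

For 2°, suppose that $z\ne z'$ are two such points, with $f(z)\le f(z')$. Then $z'$ lies strictly between $z$ and one of the points $x,y$, at which $f$ is smaller than $f(z)$. Hence $f(z')<f(z)$, a contradiction. It follows that the segment joining two points of either level set lies in the closure of that set, so this closure is convex.

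For 3°, let $s,t\in T$ with $s<0<t$. If $f(x+su)\neq f(x+tu)$, then $f(x)$ is smaller than the larger of these two values, against the definition of $T$. Thus any two elements of $T$ of opposite signs give the same value, and the claim follows.

For 4°, there are points $z^{d+1}=y$ and $z^j\in\,]z^{j+1},y^j[$, $j=d,\dots,1$, with $z^1=z$. Descending induction gives $f(z^j)<f(y^j)$ for every $j$. □

*Remark 2.1* Assertions 1°–3° are one-dimensional facts in the spirit of [7, 8]. We claim no novelty for them.

By a *valuation* on a real linear space $L$ we mean a function $\nu:L\to\mathbb{R}$ such that

$$\nu(tu)=\nu(u),\qquad \nu(u+v)\ge\min\{\nu(u),\nu(v)\},\qquad\forall\,u,v\in L,\ t\neq0.$$

Equivalently, every nonempty set $\{\nu\ge\lambda\}$ is a linear subspace. Thus $\nu\le\nu(0)$, and $\nu$ takes at most $d+1$ values if $\dim L=d<\infty$. Moreover,

$$\nu(u)<\nu(v)\ \Longrightarrow\ \nu(su+tv)=\nu(u),\qquad\forall\,s\neq0,\ t\in\mathbb{R}. \tag{2.1}$$

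Indeed, the subspace $\{\nu\ge\nu(u)\}$ contains $su+tv$, whereas a subspace $\{\nu\ge\lambda\}$ with $\nu(u)<\lambda\le\nu(v)$ contains $v$ but not $u$.

## 3 Extremal properties of semistrictly quasiconvex functions

We call $x^0\in D$ a *radial local maximum point* of $f:D\to\mathbb{R}$ if, for every $y\in D$, the inequality $f(x^0+t(y-x^0))\le f(x^0)$ holds for all sufficiently small $t>0$. Every local maximum point has this property. We denote by $M(f)$ the set of radial local maximum points that belong to $\operatorname{icr}D$.

**Theorem 3.1** *Let $f:D\to\mathbb{R}$ be semistrictly quasiconvex and let $x^0\in M(f)$. Then there is a unique valuation $\nu$ on $L$ such that*

$$f(x)\ge\nu(x-x^0),\ \ \forall\,x\in D,\quad\text{with equality whenever } f(x)\le f(x^0). \tag{3.1}$$

*It is given by*

$$\nu(u)=f(x^0+tu)\quad\text{for all sufficiently small } t\neq0. \tag{3.2}$$

*Conversely, for every valuation $\nu$ on $L$, the function $x\mapsto\nu(x-x^0)$ is semistrictly quasiconvex on $D$ and has a global maximum at $x^0$.*

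*Proof* Let $u\in L$. Since $x^0\in M(f)$, the set $T$ of Lemma 2.1 (3°), formed for $x=x^0$, contains all small $t\neq0$. Let $\nu(u)$ be the constant value of $f(x^0+tu)$ on $T$. Then (3.2) holds, $\nu(tu)=\nu(u)$ for $t\ne0$, and $\nu(u)\le\nu(0)=f(x^0)$.

Let $x\in D$ and $u=x-x^0$. If $f(x)\le f(x^0)$, then $1\in T$, so $f(x)=\nu(u)$. Otherwise $f(x)>f(x^0)\ge\nu(u)$. This proves (3.1).

Suppose that $\nu(u+v)<\nu(v)\le\nu(u)$ for some $u,v\in L$. For small $t>0$, the points $x^0+t(u+v)$ and $x^0-tv$ belong to $D$, and $f$ takes there the values $\nu(u+v)$ and $\nu(v)$. At their midpoint $x^0+\frac t2u$ it takes the value $\nu(u)$. Semistrict quasiconvexity gives $\nu(u)<\nu(v)$, a contradiction. Hence $\nu$ is a valuation. It is unique because, for a valuation, (3.1) implies (3.2).

The converse follows from (2.1) and $\nu\le\nu(0)$. □

**Corollary 3.1** *Under the hypotheses of Theorem 3.1 the following assertions hold:*

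1° *For every neighborhood $V$ of $x^0$ we have $\inf_{V\cap D}f=\inf_Df=\inf_L\nu$. The function $f$ attains its infimum if and only if $\nu$ does.*

2° *The point $x^0$ is a global minimum point of $f$ if and only if $\nu$ is constant. This is the case if, on each line through $x^0$, the function $f$ is either quasiconvex or lower semicontinuous at $x^0$.*

*Proof* By (3.2), every value of $\nu$ is taken by $f$ in $V\cap D$. Together with (3.1) this gives 1°. Since $f(x^0)=\max\nu$, the equivalence in 2° follows. Either of the two conditions on the line $x^0+\mathbb{R}u$ yields $f(x^0)\le\nu(u)$, by (3.2). □

*Remark 3.1* Assertion 2° contains [1, Theorem 3.1]. Unlike quasiconvexity, semistrict quasiconvexity cannot be given up even at a single point. On $D=\,]-1,1[$ let $f(0)=2$ and $f(x)=-x$ otherwise. The defining inequality fails only for $z=0$, and $0$ is a global maximum point, yet the first equality in 1° fails.

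The next consequence concerns all the points of $M(f)$ at once.

**Corollary 3.2** *Let $f:D\to\mathbb{R}$ be semistrictly quasiconvex and let $S=\operatorname{argmin}_{x\in D}f(x)$. Then the affine hull of $M(f)\setminus S$ is disjoint from $S$. Thus, if $S\neq\emptyset$, all points of $M(f)$ outside one proper affine subset of $\operatorname{aff}D$ are global minimum points.*

*Proof* Let $y\in D$ be an affine combination of $x^1,\dots,x^k\in M(f)\setminus S$, numbered so that $f(x^1)$ is the largest of their values. Let $\nu$ be the valuation at $x^1$. By (3.1) we have $\nu(x^i-x^1)=f(x^i)$ for every $i$. Since $y-x^1$ is a linear combination of the vectors $x^i-x^1$,

$$f(y)\ge\nu(y-x^1)\ge\min_if(x^i)>\inf_Df.$$

Hence $y\notin S$. □

For explicitly quasiconvex $f$ on an open set, the local maximum points form the interior of the set of global minimum points [1, Corollary 3.2]. In finite dimension we can give the complete answer without quasiconvexity.

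**Theorem 3.2** *Let $D\subseteq\mathbb{R}^n$ and let $f:D\to\mathbb{R}$ be semistrictly quasiconvex, with $M(f)\neq\emptyset$. Then there exist an integer $k\ge0$ and*

(P1) *affine sets $\operatorname{aff}D=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_{k+1}$, where $A_{k+1}$ may be empty but is not a singleton,*

(P2) *nonempty convex sets $\operatorname{icr}D\supseteq C_0\supseteq\dots\supseteq C_k$, where $C_j$ is an open subset of $A_j$,*

(P3) *real numbers $m_0\le\dots\le m_k$,*

*such that*

$$M(f)=\bigcup_{j=0}^k(C_j\setminus A_{j+1}),\qquad f=m_j\ \text{ on } C_j\setminus A_{j+1},\qquad m_0=\min_Df. \tag{3.3}$$

*Conversely, for any data (P1)–(P3) there is a semistrictly quasiconvex function $f:D\to\mathbb{R}$ satisfying (3.3).*

*Proof* We prove the direct part by induction on $d=\dim D$. For $d=0$ take $k=0$, $C_0=D$ and $A_1=\emptyset$. Let $d\ge1$ and $A_0=\operatorname{aff}D$.

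The valuation $\nu$ at any point $x\in M(f)$ takes finitely many values. By Corollary 3.1, $f$ has a minimum $m_0=\min\nu$. Put $S=\{f=m_0\}$ and let $C_0$ be the interior of $\operatorname{conv}S$ relative to $A_0$. The set $\{\nu>m_0\}$ is empty or a proper subspace of $L$, so its complement contains a basis $u^1,\dots,u^d$ of $L$. By (3.2), $x\pm tu^i\in S$ for all $i$ and small $t>0$. Hence $x\in C_0$, and therefore

$$\emptyset\neq M(f)\subseteq C_0\subseteq\operatorname{icr}D.$$

Moreover, $C_0\subseteq\operatorname{cl}S$ by Lemma 2.1 (2°).

Let $A_1=\operatorname{aff}(C_0\setminus S)$. We claim that $A_1\neq A_0$. Otherwise there are affinely independent points $y^0,\dots,y^d\in C_0\setminus S$, numbered so that $f(y^0)\ge\dots\ge f(y^d)$. The set

$$\Big\{y^0+\sum_{i=1}^ds_i(y^0-y^i)\ \Big|\ s_1,\dots,s_d>0\Big\}$$

is open in $A_0$ and has $y^0$ in its closure. It therefore meets $C_0$, and so it contains a point $y\in S$. Then $y^0$ is a convex combination of $y,y^1,\dots,y^d$ with positive coefficients, and $f(y)<f(y^d)$. Lemma 2.1 (4°) gives $f(y^0)<f(y^1)$, a contradiction.

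We have $f=m_0$ on $C_0\setminus A_1$. This set is open in $A_0$, so it is contained in $M(f)$. If $A_1=\emptyset$, we are done with $k=0$. Otherwise $D_1=C_0\cap A_1$ is a nonempty convex open subset of $A_1$. Since $f$ takes its smallest value on $C_0\setminus A_1$, a point of $D_1$ is a radial local maximum point of $f$ exactly when it is one of $f|_{D_1}$. Thus

$$M(f)=(C_0\setminus A_1)\cup M(f|_{D_1}).$$

If $M(f|_{D_1})=\emptyset$, then $A_1$ is not a singleton and we take $k=0$. If not, the induction hypothesis applied to $f|_{D_1}$ supplies the remaining data, with $m_1=\min_{D_1}f\ge m_0$.

For the converse, put $m_{k+1}=m_k$. By descending induction we construct bounded semistrictly quasiconvex functions $h_j:A_j\to[m_j,\infty[$ such that

$$M(h_j)=\bigcup_{i=j}^k(C_i\setminus A_{i+1}),\qquad h_j=m_i\ \text{ on } C_i\setminus A_{i+1}\quad(j\le i\le k).$$

If $A_{k+1}=\emptyset$, let $h_{k+1}$ be the empty function. Otherwise let $h_{k+1}=m_k+2+\arctan\circ\,\ell$, where $\ell$ is a nonconstant affine function on $A_{k+1}$. In both cases there is no radial local maximum point.

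Given $h_{j+1}$, choose $\beta$ larger than $m_j$ and than all values of $h_{j+1}$. Put $K=\operatorname{cl}C_j$ and $\rho=\operatorname{dist}(\cdot,K)$, and define

$$h_j(x)=\begin{cases}m_j&\text{if }x\in K\setminus A_{j+1}\\ h_{j+1}(x)&\text{if }x\in K\cap A_{j+1}\\ \beta+\arctan\rho(x)&\text{if }x\in A_j\setminus K.\end{cases}$$

Let $h_j(y)<h_j(x)$ and $z\in\,]x,y[$. If $x\notin K$, then $\rho(y)<\rho(x)$. By convexity $\rho(z)<\rho(x)$, and so $h_j(z)<h_j(x)$. If $x\in K$, then $y,z\in K$, and $x\in A_{j+1}$ because $h_j(x)>m_j$. For $y\in A_{j+1}$ the inequality $h_j(z)<h_j(x)$ is inherited from $h_{j+1}$. For $y\notin A_{j+1}$ we have $z\notin A_{j+1}$, hence $h_j(z)=m_j<h_j(x)$. Thus $h_j$ is semistrictly quasiconvex.

At every $x\in A_j\setminus C_j$ there is a unit vector $e$ parallel to $A_j$ with $\rho(x+te)=\rho(x)+t$ for $t>0$, namely an outer normal to $K$ at the projection of $x$. Hence $x\notin M(h_j)$. As in the direct part, $C_j\setminus A_{j+1}\subseteq M(h_j)$, and a point of $C_j\cap A_{j+1}$ belongs to $M(h_j)$ exactly when it belongs to $M(h_{j+1})$. Since $M(h_{j+1})\subseteq C_j$, the induction is complete. Finally, $M(h_0)\subseteq\operatorname{icr}D$, so $f=h_0|_D$ satisfies (3.3). □

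**Corollary 3.3** *Under the hypotheses of Theorem 3.2, the set $M(f)$ is open in $\operatorname{aff}D$ and consists of local maximum points in the usual sense. The function $f$ takes at most $\dim D+1$ values on it, and all its points outside one proper affine subset of $\operatorname{aff}D$ are global minimum points.*

*Proof* Let $x\in C_j\setminus A_{j+1}$. Every point of $A_0$ close enough to $x$ lies in $C_i\setminus A_{i+1}$ for some $i\le j$, and there $f=m_i\le m_j$. The other claims follow from (3.3) and $k\le\dim D$. □

*Example 3.1* On $\mathbb{R}^n$ let $f(x)$ be the number of zero coordinates preceding the first nonzero one, with $f(0)=n$. This is a valuation, and every point is a local maximum point. There are $n+1$ values, and the points that are not global minimum points fill the hyperplane $x_1=0$. Hence both bounds in Corollary 3.3 are sharp.

In infinite dimension the intrinsic core is often empty. The next result applies to the quasi-relative interior instead, again without quasiconvexity.

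**Theorem 3.3** *Let $X$ be locally convex, let $\Omega\supseteq D$ be an open convex set, and let $f:\Omega\to\mathbb{R}$ be upper semicontinuous and semistrictly quasiconvex. If $x^0\in\operatorname{qri}D$ is a local maximum point of $f|_D$, then there is an open neighborhood $W$ of $x^0$ for which the following assertions hold:*

1° *For every $\lambda>\inf_Df$, the set $\{f<\lambda\}\cap D\cap W$ is dense in $D\cap W$.*

2° *If $D$ is a Baire space (for instance, a closed or an open subset of a Banach space), then $f|_D$ attains its infimum, and its global minimum points in $W$ form a dense $G_\delta$ subset of $D\cap W$.*

3° *If $f$ is quasiconvex, or $f|_D$ is lower semicontinuous at $x^0$, then $x^0$ is a global minimum point of $f|_D$.*

*Proof* We may assume that $x^0=0$. After replacing $X$ by the subspace $\operatorname{cl}(\mathbb{R}_+\cdot D)$ and $\Omega$ by its trace on it, we may also assume that $\mathbb{R}_+\cdot D$ is dense in $X$. Put $c=f(0)$ and choose an open neighborhood $V$ of $0$ with $f\le c$ on $D\cap V$. If $c=\inf_Df$, all assertions hold with $W=V$. Assume therefore that $c>\inf_Df$.

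The sets $G_\lambda=\{x\in\Omega\mid f(x)<\lambda\}$ are open, and their closures are convex by Lemma 2.1 (2°). Joining a point with $f=c$ to a point of $G_c$ shows that $\{f\le c\}\subseteq\operatorname{cl}G_c$. In particular, $D\cap V\subseteq\operatorname{cl}G_c$.

If $0$ were not an interior point of $\operatorname{cl}G_c$, some nonzero continuous linear functional would be nonpositive on $\operatorname{cl}G_c$. It would then be nonpositive on the dense set $\mathbb{R}_+\cdot(D\cap V)=\mathbb{R}_+\cdot D$, which is impossible. So there is an open convex symmetric neighborhood $W$ of $0$ contained in $\Omega\cap\operatorname{cl}G_c$.

The set $P=W\cap G_c\cap(-G_c)$ is open and dense in $W$. For $u\in P$ and $0<|t|\le1$ we have $f(tu)<c$. Lemma 2.1 (3°) then gives

$$f(tu)=f(u),\qquad\forall\,u\in P,\ 0<|t|\le1. \tag{3.4}$$

For 1° it suffices to consider $\lambda$ with $\inf_Df<\lambda\le c$. We first show that $W\subseteq\operatorname{cl}G_\lambda$. The set $\bigcup_{s>0}sP$ is dense in $X$, so there are $u\in P$ and $s>0$ with $su\in G_\lambda$. By Lemma 2.1 (3°), $f(u)=f(su)<\lambda$. Hence $Q=P\cap G_\lambda$ is nonempty and open, and it is symmetric by (3.4). The convex set $\operatorname{cl}G_\lambda$ therefore contains $\frac12(Q-Q)$, which is a neighborhood of $0$. If $O\subseteq P$ is nonempty and open, then $tO$ meets the interior of $\operatorname{cl}G_\lambda$ for some $t\in\,]0,1[$. Thus $tO$ meets $G_\lambda$, and by (3.4) so does $O$. This proves that $W\subseteq\operatorname{cl}G_\lambda$.

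Suppose now that 1° fails for $\lambda$. Then there are $z\in D\cap W$ and an open convex neighborhood $O$ of $z$ such that $f\ge\lambda$ on $K=D\cap O$. The linear subspace $\mathbb{R}_+\cdot(K-K)$ contains $D-z$, hence $D-D$, so it is dense in $X$. The set

$$U=\{u\in X\mid z+u\in G_\lambda,\ z-u\in G_\lambda\}$$

is open. It is nonempty because $G_\lambda$ is open and dense near $z$, and it does not contain $0$. Thus $U$ contains a vector $u=t(y'-y'')$ with $t>0$ and distinct $y',y''\in K$. For $\varepsilon\in\,]0,1[$, both points

$$z_\varepsilon=z+\varepsilon(y''-z),\qquad z_\varepsilon+\tfrac{\varepsilon}{t}u=z+\varepsilon(y'-z)$$

belong to $K$. For small $\varepsilon$ they lie in $]z_\varepsilon-u,z_\varepsilon+u[$, and the endpoints of this segment belong to $G_\lambda$. This contradicts Lemma 2.1 (2°), so 1° holds.

For 2°, take a strictly decreasing sequence $\lambda_i\to\inf_Df$. The sets $G_{\lambda_i}\cap D\cap W$ are open and dense in the nonempty Baire space $D\cap W$. Their intersection is therefore dense, and it consists exactly of the global minimum points of $f|_D$ in $W$.

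For 3°, we show that either hypothesis contradicts $c>\inf_Df$. Quasiconvexity gives $c\le\max\{f(u),f(-u)\}<c$ for $u\in P$. Lower semicontinuity and 1° give $c\le\lambda$ for every $\lambda>\inf_Df$. □

*Remark 3.2* No set larger than $\operatorname{qri}D$ can be used in Theorem 3.3. If $x^0\in D\setminus\operatorname{qri}D$, separation yields a continuous linear functional that is nonconstant on $D$ and attains its maximum over $D$ at $x^0$. For this functional 1° fails.

Upper semicontinuity cannot be replaced by lower semicontinuity either, as the following example shows.

*Example 3.2* Let $X=\Omega=\ell^2$ and $D=\{x\mid\|x\|_1\le1\}$, a closed convex set. Put $f(x)=\|x\|_1$ on $D$ and $f(x)=2+\operatorname{dist}(x,D)$ elsewhere. Then $f$ is lower semicontinuous and explicitly quasiconvex. If $\langle y,\cdot\rangle$ attains its maximum over $D$ at $x^0=(2^{-i})_{i\ge1}$, then $y_i=\|y\|_\infty$ for all $i$, so $y=0$. Hence $x^0\in\operatorname{qri}D$. This point maximizes $f|_D$, whose only global minimum point is $0$.

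## 4 Applications

Whether a local maximum point forces the existence of a global minimum point depends on the space. We characterize the spaces in which it does.

**Theorem 4.1** *For any real topological linear space $X$ the following assertions are equivalent:*

1° *$X$ is finite-dimensional.*

2° *Every semistrictly quasiconvex function $f:X\to\mathbb{R}$ with a local maximum point has a global minimum point.*

*Proof* In finite dimension a valuation takes finitely many values, so 1° implies 2° by Corollary 3.1.

If $X$ is infinite-dimensional, a Hamel basis allows us to write it as the union of an increasing sequence of proper linear subspaces $F_1\subseteq F_2\subseteq\cdots$. The function

$$f(x)=1/\min\{i\mid x\in F_i\} \tag{4.1}$$

is a valuation. By Theorem 3.1 it is semistrictly quasiconvex and has a global maximum at the origin. Its infimum $0$ is not attained. □

**Theorem 4.2** *For any real topological linear space $X$ the following assertions are equivalent:*

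1° *$X$ is not the union of an increasing sequence of proper closed linear subspaces.*

2° *Every upper semicontinuous semistrictly quasiconvex function $f:X\to\mathbb{R}$ with a local maximum point has a global minimum point.*

3° *Every upper semicontinuous semistrictly quasiconvex function $f:X\to\mathbb{R}$ for which all points are local maximum points has a global minimum point.*

*Proof* Assume 1°, and let $\nu$ be the valuation at a local maximum point $x^0$ of a function $f$ as in 2°. By (3.1), $\nu(u)=f(x^0+u)$ on a neighborhood of the origin. Since $\nu$ is invariant under dilations, it is upper semicontinuous on $X$. Suppose that it does not attain its infimum, and take values $\lambda_i$ of $\nu$ decreasing to this infimum. The sets $\{\nu\ge\lambda_i\}$ are then increasing proper closed subspaces that cover $X$, contrary to 1°. Thus 2° follows from Corollary 3.1. Clearly 2° implies 3°.

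If 1° fails, define $f$ by (4.1) with closed subspaces $F_i$. This valuation is upper semicontinuous and has no global minimum point. A point with $f(x)=1/i$ maximizes $f$ on the open set $X\setminus F_{i-1}$, where $F_0=\emptyset$. Hence 3° fails. □

We end by showing that the representation (3.1) does not require a linear structure on the domain. The midpoint argument of Theorem 3.1 is not available on a manifold, and the inverse function theorem takes its place.

**Theorem 4.3** *Let $N$ be a finite-dimensional smooth manifold without boundary, equipped with a smooth affine connection. Let $f:N\to\mathbb{R}$ be such that $f\circ\gamma$ is semistrictly quasiconvex for every geodesic $\gamma$, and let $x^0$ be a local maximum point of $f$. The following assertions hold:*

1° *There is a valuation $\nu$ on the tangent space $T_{x^0}N$ such that $f(\exp_{x^0}u)\ge\nu(u)$ for all $u$ in the domain of $\exp_{x^0}$, with equality whenever $f(\exp_{x^0}u)\le f(x^0)$.*

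2° *For every $\lambda\le f(x^0)$, the set $\{f\ge\lambda\}$ is a totally geodesic submanifold near $x^0$.*

3° *If $\exp_{x^0}$ is onto (for instance, if $N$ is a complete connected Riemannian manifold), then all points near $x^0$, except those of a possibly empty totally geodesic submanifold of lower dimension, are global minimum points of $f$.*

*Proof* Apply Lemma 2.1 (3°) to the functions $t\mapsto f(\exp_{x^0}tu)$. As in Theorem 3.1, we obtain a function $\nu\le\nu(0)$ that satisfies $\nu(tu)=\nu(u)$ for $t\neq0$ and has the inequality and equality properties in 1°. It remains to prove that $\Sigma=\{\nu\ge\lambda\}$ is a linear subspace for every $\lambda\le\nu(0)$.

By normal coordinates we identify a small neighborhood of $x^0$ with a ball about $0$ in $T_{x^0}N$, on which $f=\nu$. The map

$$R(p,q)=\exp_p(2\exp_p^{-1}q)$$

is smooth near $(0,0)$. Since $R(0,q)=2q$ and $R(p,0)=-p$, its differential at $(0,0)$ is $(p,q)\mapsto2q-p$. By Lemma 2.1 (1°), applied along the geodesic through $p$ and $q$, for $p,q$ near $0$ we have

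$$\nu(p)\le\nu(q)\ \Longrightarrow\ \nu(p)\le\nu(R(p,q)). \tag{4.2}$$

Let $Z=\operatorname{span}\Sigma$, which we may assume to be nonzero. Choose a basis $u^1,\dots,u^k\in\Sigma$ of $Z$ with $\nu(u^1)\ge\dots\ge\nu(u^k)$. For small $s\in\mathbb{R}^k$ define

$$w^0=0,\qquad w^j=R(s_ju^j,w^{j-1})\quad(j=1,\dots,k).$$

We show by induction that $\nu(w^j)\ge\nu(u^j)$. The ordering of the basis and the previous step (for $j=1$, the inequality $\nu\le\nu(0)$) give $\nu(w^{j-1})\ge\nu(u^j)$. If $s_j\neq0$, we apply (4.2). If $s_j=0$, we use $w^j=2w^{j-1}$.

Thus the smooth map $\Phi(s)=w^k$ takes its values in $\Sigma\subseteq Z$. We have $\Phi(0)=0$, and

$$d\Phi(0)s=-\sum_{j=1}^k2^{k-j}s_ju^j$$

is an isomorphism onto $Z$. By the inverse function theorem, $\Sigma$ contains a neighborhood of $0$ in $Z$. Invariance under dilations gives $\Sigma=Z$, which proves 1°.

For 2°, fix $q\in Z$ near $0$. Since $\nu$ is a valuation, the points $p\in Z$ with $\nu(p)=\min_Z\nu$ are dense in $Z$. For such a point $p$ near $0$, Lemma 2.1 (1°) shows that $f\ge f(p)\ge\lambda$ on the continuation beyond $q$ of the geodesic from $p$ to $q$. A short arc of this continuation therefore lies in $Z$, so $\exp_q^{-1}p\in T_qZ$. By continuity the same holds for all $p\in Z$ near $0$. As $\exp_q^{-1}$ is a local diffeomorphism and $\dim Z=\dim T_qZ$, it maps a neighborhood of $q$ in $Z$ onto a neighborhood of the origin in $T_qZ$. Hence $Z$ is totally geodesic near $0$.

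For 3°, surjectivity and 1° give $f\ge\min\nu$ on $N$. Near $x^0$, equality holds outside $\{\nu>\min\nu\}$. This set is either empty or one of the proper subspaces considered in 2°. □

*Remark 4.1* If, in 3°, $f$ is also quasiconvex along the geodesics through $x^0$, then $\nu$ is constant as in Corollary 3.1, and $x^0$ itself is a global minimum point.
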